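\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bf On Integral Theorems in High Dimensions\\ and the Price of Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the maximal form of the Fourier integral theorem depends on the dimension. On functions in $L^2(\R^d)$ whose interactions involve at most $k\le d$ coordinates at a time, the maximal operator of the product sine kernel has worst-case norm of exact order $\sqrt{k+1}$, uniformly in $d$. Thus Carleson's $L^2$ inequality is dimension-free for product functions, and the classical bound $\sqrt d$ for cubic partial integrals is sharp. The same holds for odd cyclic functions under a regularity condition which the Haar and spline examples satisfy. For the sine we also obtain a dimension-free risk bound for Monte Carlo density estimators with locally chosen smoothing, and a condition for almost everywhere convergence on the infinite torus which is sharp up to a logarithmic factor. The proofs combine the variation norm Carleson theorem with a resampling of the coordinates.
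\end{abstract}

\section{Introduction}

The Fourier integral theorem recovers a function $m$ on $\R^d$ as the limit, when $R\to\infty$, of
\begin{equation}\label{eq:S}
S_Rm(y)=\int_{\R^d}K_R(y-x)\,m(x)\,dx,\qquad K_R(x)=\prod_{j=1}^d\frac{\sin(Rx_j)}{\pi x_j}.
\end{equation}
If $X_1,\dots,X_n$ are independent with density $m$, the integral has the Monte Carlo estimator
\begin{equation}\label{eq:est}
\widehat m_R(y)=\frac1n\sum_{i=1}^nK_R(y-X_i);
\end{equation}
see \citet{Davis75} for $d=1$. \citet{HW21} replace the sine by other cyclic functions $\phi$, which have period $2\pi$ and mean zero, and study
\begin{equation}\label{eq:T}
T_Rm(y)=\int_{\R^d}\prod_{j=1}^d\frac{\phi(R(y_j-x_j))}{y_j-x_j}\,m(x)\,dx.
\end{equation}
Their main argument for these kernels is that a plain product with one parameter $R$ copes with dependence between the coordinates, so that no covariance matrix has to be tuned. Their error bounds, however, concern products and sums of smooth univariate functions, and the constants depend on $d$.

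Our aim is to find what dependence costs. For a fixed $R$ and integrated square error it costs nothing, since $S_R$ is an orthogonal projection. The question becomes a real one when $R$ may vary with $y$, as in local bandwidth selection \citep{TS92} or in the study of pointwise convergence. The relevant quantity is then the best constant in
\begin{equation}\label{eq:max}
\Big\|\sup_{R>0}|S_Rm|\Big\|_2\le C\,\|m\|_2 .
\end{equation}
For $d=1$ this is the inequality of \citet{Carleson66} and \citet{Hunt68}. It was extended to several variables by \citet{Tevzadze70}, \citet{Sjolin71} and \citet{Fefferman71}, and Fefferman's argument gives a constant of order $\sqrt d$. Dimension-free inequalities are known for several positive kernels, among them the Gaussian \citep{Stein70}, the uniform density on a cube \citep{Bourgain14} and its discrete analogue \citep{MSW26}. For \eqref{eq:max} we know of no earlier lower bound that grows with $d$, and of no dimension-free bound even for products $m(x)=\prod_jm_j(x_j)$. Applying Carleson's inequality to each factor of such a product loses a constant $d$ times.

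We show that the constant is governed by the dependence in $m$. Say that $m$ has order at most $k$ if it is a product function multiplied by a sum of functions of at most $k$ coordinates each. For $0\le k\le d$, the best constant in \eqref{eq:max} over all such $m\in L^2(\R^d)$ satisfies
\[
c\sqrt{k+1}\le C\le C'\sqrt{k+1}
\]
with absolute constants $c,C'>0$. The case $k=0$ is a dimension-free Carleson theorem for independent coordinates. The case $k=d$ shows that Fefferman's bound cannot be improved. Theorems~\ref{thm:upper} and~\ref{thm:lower} give more generally the exact order of the constant when the interactions of order $k$ carry an arbitrary nondecreasing weight. They hold for \eqref{eq:T} too, with constants depending on $\phi$, when $\phi$ is regular in the sense of Definition~\ref{def:phi}.

As an illustration, take independent copies of a square integrable bivariate density, such as the banana shaped one of \citet{HW21}. Our upper bound allows coordinates to be grouped, and gives one constant however many copies there are. The same is true if all pairs of coordinates interact, provided no higher interactions are present. On the other hand, some continuous densities on $\R^d$ force a constant of order $\sqrt d$, a loss which the Gaussian kernel never suffers.

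The upper bound uses the variation norm Carleson theorem of \citet{OSTTW12}, and a resampling identity which is the key idea of \citet{IvHV20} in their solution of Enflo's problem. Resampling does not commute with $T_R$ in general, and the main work is to get around this. The lower bound adapts the tree construction of \citet{NU67}, as used by \citet{Karagulyan07,Karagulyan15} for directional Hilbert transforms and for triangular sums with varying sides. The new step there is to fit the tree into the dilates of a single cube.

Section~\ref{sec:upper} states the upper bound and applies it to the estimator \eqref{eq:est}. Section~\ref{sec:lower} proves its optimality and treats infinitely many variables. Section~\ref{sec:disc} lists what remains open, and the Appendix contains the proofs for Section~\ref{sec:upper}.

\section{Maximal Integral Theorems}\label{sec:upper}

We write $\|\cdot\|$ for the $L^2$ norm, $\widehat f(\xi)=\int e^{-\ii\xi\cdot x}f(x)\,dx$, and $\sigma(D)$ for the operator which multiplies $\widehat f$ by $\sigma$. For instance, $S_R=\one[\max_j|D_j|\le R]$. Functions may be complex valued.

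\subsection{Cyclic functions and interaction order}

\begin{definition}\label{def:phi}
Let $b_1,b_2,\dots$ be real numbers with $\sum_l|b_l|<\infty$ and $\sum_lb_l=1$, and put
\[
\phi(x)=\frac1\pi\sum_{l\ge1}b_l\sin(lx),\qquad M(\xi)=\sum_{l\ge1}b_l\,\one[|\xi|\le l].
\]
We call $\phi$ \emph{admissible} if $M\in L^2(\R)$. Let $l_0$ be the first index with $b_{l_0}\ne0$, so that $M=1$ on $[-l_0,l_0]$. An admissible $\phi$ is \emph{regular} if $\sup_{|\xi|>l_0}|M(\xi)|<1$.
\end{definition}

For admissible $\phi$, the kernel $\phi(x)/x$ is square integrable with Fourier transform $M$. Hence $T_R=\prod_jM(D_j/R)$, and $T_Rf(y)$ is continuous in $(R,y)$ for every $f\in L^2(\R^d)$.

\begin{example}
Every admissible $\phi$ with $b_l\ge0$ is regular. This covers the sine, and the spline function of \citet{HW21}, whose coefficients are proportional to $l^{-3}$ on the odd integers. Their Haar function has coefficients proportional to $(-1)^{(l-1)/2}l^{-2}$ on the odd integers. It is regular as well, because $|M(\xi)|\le1/8$ for $|\xi|>1$ by the alternating series bound.
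\end{example}

\begin{definition}\label{def:order}
Partition $\{1,\dots,d\}$ into blocks $B$ of size at most $s$. A \emph{reference} is a function $g(x)=\prod_Bg_B(x_B)$ with $\|g_B\|=1$ for each block. Define the commuting orthogonal projections
\[
E^g_Bf(x)=g_B(x_B)\int f(z_B,x_{B^c})\,\overline{g_B(z_B)}\,dz_B,
\]
and put $N_g=\sum_B(I-E^g_B)$. For $0\le k\le d$ let $\Pi_k$ be the orthogonal projection onto $\{f:N_gf=kf\}$. We say that $f$ has \emph{order at most $k$} relative to $g$ if $\Pi_jf=0$ for all $j>k$.
\end{definition}

Equivalently, $f$ has order at most $k$ if it is a sum of terms
\begin{equation}\label{eq:terms}
f_U\big((x_B)_{B\in U}\big)\prod_{B\notin U}g_B(x_B),
\end{equation}
where $U$ is a set of at most $k$ blocks and $f_U\in L^2$. When $g\neq0$ almost everywhere, $\sum_k\Pi_kf/g$ is the ANOVA decomposition of $f/g$ under the product density $|g|^2$ \citep{Hoeffding48,ES81}.

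\begin{example}
A square integrable density with independent blocks has order $0$. A density of the form $\prod_jm_j(x_j)\,\{1+\sum_{i<j}c_{ij}(x_i,x_j)\}$, with square integrable terms, has order at most $2$ with $s=1$. Every function in $L^2(\R^d)$ has order at most $d$.
\end{example}

\subsection{The general inequality}

For a function $v$ on a set $\cR\subset(0,\infty)$, define
\[
\|v\|_{V^r}=\sup_{R\in\cR}|v(R)|+\sup_{R_0<\dots<R_p}\Big(\sum_{i=1}^p|v(R_i)-v(R_{i-1})|^r\Big)^{1/r},
\]
where the $R_i$ range over $\cR$. If $u$ depends on $R$ and on $y$, we put $\vn{u}_r=(\int\|u(\cdot,y)\|_{V^r}^2\,dy)^{1/2}$. This dominates $\|\sup_R|u|\|$.

\begin{theorem}\label{thm:upper}
Let $\phi$ be regular, $2<r<\infty$ and $\cR=(0,\infty)$. There is a constant $C$, depending only on $\phi$ and $r$, such that the following holds in every dimension and for every reference with blocks of size at most $s$. If $f\in L^2(\R^d)$ has order at most $k$, then
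\begin{equation}\label{eq:order}
\vn{T_Rf}_r\le C\sqrt{s(k+1)}\,\|f\|.
\end{equation}
More generally, for all weights $0<w_0\le\dots\le w_d$ and all $f\in L^2(\R^d)$,
\begin{equation}\label{eq:weights}
\vn{T_Rf}_r^2\le C\,s\,\Big(\sum_{k=0}^d\frac1{w_k}\Big)\sum_{k=0}^dw_k\|\Pi_kf\|^2 .
\end{equation}
\end{theorem}

The proof is in the Appendix, and we sketch it here for the sine with $s=1$. Following Fefferman, let $f_j$ be the part of $f$ whose largest frequency is in coordinate $j$. The $f_j$ are orthogonal, and
\[
f-S_Rf=\sum_{j=1}^d\one[|D_j|>R]f_j .
\]
Each term is controlled by the one dimensional theory, and the triangle inequality gives $\sqrt d$. If the terms carried independent random signs, their finite variation would allow us to add them with no such loss. Redrawing each coordinate with probability about $1/k$ produces these signs at a cost of $\sqrt k$, and this operation has a bounded inverse on functions of order $k$. It commutes with $S_R$ when $S_Rg=g$. We therefore change the reference as $R$ decreases. Each change raises the effective order of $f$, but the norm of $S_Rf$ falls faster.

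Some condition like regularity is needed. If $|M|=\mu>1$ on an interval and each factor of a product $g$ has its spectrum there, then $\|T_1g\|=\mu^d\|g\|$.

\subsection{The Monte Carlo estimator}

For a fixed $R$, the mean integrated square error of \eqref{eq:est} is
\[
\|S_Rm-m\|^2+\frac{(R/\pi)^d-\|S_Rm\|^2}{n}.
\]
The next result covers every rule which selects $R\in[R_0,R_1]$ from the data and the point $y$.

\begin{theorem}\label{thm:mc}
Let $m\in L^2(\R^d)$ be a density of order at most $k$, relative to a reference with blocks of size at most $s$. For $0<R_0\le R_1$, the sine estimator \eqref{eq:est} satisfies
\[
\E\int\sup_{R_0\le R\le R_1}|\widehat m_R(y)-m(y)|^2\,dy\le C\Big\{s(k+1)\,\|S_{R_0}m-m\|^2+\frac{(R_1/\pi)^d}{n}\Big\},
\]
where $C$ is an absolute constant.
\end{theorem}

The estimator makes no use of the reference or the blocks. Dependence enters the bound only through the bias, because each observation contributes a product function to $\widehat m_R$. The proof is in the Appendix.

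\section{Optimal Constants}\label{sec:lower}

We first show that Theorem~\ref{thm:upper} is sharp, and that no admissible cyclic function has a better order of growth than the sine. We then turn to $d=\infty$.

\subsection{The lower bound}

\begin{theorem}\label{thm:lower}
For each admissible $\phi$ there is $c_\phi>0$ such that the following holds for every $d$, with $s=1$.

(a) For all $0<w_0\le\dots\le w_d$ there are a reference and a function $f\ne0$ with
\[
\Big\|\sup_R|T_Rf|\Big\|^2\ge c_\phi\Big(\sum_{k=0}^d\frac1{w_k}\Big)\sum_{k=0}^dw_k\|\Pi_kf\|^2 .
\]

(b) For each $0\le k\le d$ there is a bounded continuous density $m$, of order at most $k$ relative to some reference, with $\|\sup_R|T_Rm|\|^2\ge c_\phi(k+1)\|m\|^2$.
\end{theorem}

Taking $k=d$ in (b) and regarding all the coordinates as one block shows that the factor $\sqrt s$ in \eqref{eq:order} is also needed. Since $\|S_{R_0}m-m\|\le\|m\|$, part (b) and Jensen's inequality show, on letting $n\to\infty$, that the factor $k+1$ in Theorem~\ref{thm:mc} has the right order.

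Let $\T=\R/2\pi\mathbb Z$ carry the uniform probability measure. For a trigonometric polynomial $P$ on $\T^k$ and an integer $c\ge0$, let $P^{(c)}$ be the part of $P$ whose frequencies $\nu$ satisfy $\max_i\nu_i\le c$. There is no absolute value in this condition.

\begin{lemma}\label{lem:tree}
For $\alpha\in(0,\infty)^k$ there is a trigonometric polynomial $P=P_1+\dots+P_k$ on $\T^k$ such that:
\begin{enumerate}
\item[(i)] each frequency $\nu$ of $P_j$ has $\nu_i<0$ for $i<j$, $\nu_j>0$, and $\nu_i=0$ for $i>j$;
\item[(ii)] $\|P_j\|_\infty\le\alpha_j$ and $\|P\|_\infty\le11|\alpha|_2$;
\item[(iii)] $\max_c|P^{(c)}|\ge|\alpha|_1/8$ with probability at least $1/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start from $c_1=2^k$. For $j=1,\dots,k$ put $\zeta_j=e^{\ii c_jx_j}$, let $\epsilon_j=1$ if $\re\zeta_j>0$ and $\epsilon_j=-1$ otherwise, and set $c_{j+1}=c_j+2^{k-j}\epsilon_j$. Each $c_j$ is an integer in $(0,2^{k+1})$ determined by $x_1,\dots,x_{j-1}$. Given these variables, $\zeta_j$ is uniform on the circle. Also, $c_{k+1}-c_j$ is nonzero and has the sign of $\epsilon_j$.

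Let $\delta_j$ be the indicator that $|\sum_{i\le p}\alpha_i\zeta_i|\le10|\alpha|_2$ for all $p<j$, and put $F_j=\alpha_j\delta_j\zeta_j$. Then $|F_j|\le\alpha_j$ and $|\sum_jF_j|\le11|\alpha|_2$. Doob's inequality gives $\E\delta_j\ge0.99$. The frequencies of $F_j$ have $\nu_j>0$ and $\nu_i=0$ for $i>j$, and the part of $F_j$ with $\nu_j\le c$ is $F_j\one[c_j\le c]$. At $c=c_{k+1}(x)$ we have
\[
\re\sum_jF_j\one[c_j\le c]=\sum_j\alpha_j\delta_j(\re\zeta_j)_+ .
\]
This variable lies in $[0,|\alpha|_1]$ and has mean at least $0.99|\alpha|_1/\pi$. It is therefore at least $|\alpha|_1/5$ with probability greater than $0.14$.

Replace the $F_j$ by their product Fej\'er means of one high degree. This keeps the bounds in (ii) and creates no new frequencies. Only finitely many $c$ matter, so by $L^2$ convergence the last estimate survives with $1/8$ in place of both $1/5$ and $0.14$.

Finally, replace each frequency $\nu$ by $L\nu$, where
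\[
(L\nu)_i=\nu_i-\sum_{p>i}H^{p-i}\nu_p
\]
and $H$ is a large integer. As $L$ is unimodular, this is a measure preserving change of variables on $\T^k$. For the finitely many frequencies of the $j$th polynomial we get $(L\nu)_j=\nu_j$, $(L\nu)_i=0$ for $i>j$, and $(L\nu)_i<0$ for $i<j$. This is (i). In particular $\max_i(L\nu)_i=\nu_j$, which gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Take $P$ from Lemma~\ref{lem:tree} with $k=d$ and $\alpha_j=1/w_j$. Let $\gamma$ be a Schwartz function with $\|\gamma\|=1$ and spectrum in $[-1/4,1/4]$. For a large $A$, put
\[
g(x)=\prod_je^{\ii Ax_j}\gamma(x_j),\qquad f=gP .
\]
The functions $\gamma(x)e^{\ii px}$, $p\in\mathbb Z$, are orthonormal. Hence $\int|g|^2F=\int_{\T^d}F$ for continuous periodic $F$, and (i) gives $\Pi_jf=gP_j$ and $\Pi_0f=0$. Thus $\sum_jw_j\|\Pi_jf\|^2\le|\alpha|_1$.

Write $b=b_{l_0}$ and take $R=(A+c+\frac12)/l_0$. If $A$ is large, then on the spectrum of $g(x)e^{\ii\nu\cdot x}$, for a frequency $\nu$ of $P$, the factor $M(\xi_i/R)$ equals $1$ when $\nu_i\le c$ and $1-b$ when $\nu_i>c$. By (i), the second case occurs for at most one $i$. Therefore
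\[
T_Rf=(1-b)f+b\,gP^{(c)} .
\]
For large $c$ this equals $f$, so $|b\,g|\max_c|P^{(c)}|\le(1+|1-b|)\sup_R|T_Rf|$. By (iii), $\|\sup_R|T_Rf|\|^2\ge c_\phi|\alpha|_1^2$. This proves (a) when $|\alpha|_1\ge1/w_0$. Otherwise $\sum_k1/w_k\le2/w_0$, and we take $f=g$.

(b) For $k\ge1$, apply the construction in dimension $k$ with all weights equal to $1$. It gives a Schwartz function $f$ and uses only radii with $l_0R\ge1$. One of the four functions $(\re f)_\pm$, $(\im f)_\pm$ has a maximal function, over these radii, of norm at least a quarter of that of $f$. Its own norm is at most $\|f\|$. Normalize it to a density and multiply by $\prod_{j>k}m_0(x_j)$, where $m_0$ is a density with spectrum in $[-1,1]$. These last factors are fixed by $T_R$ for the radii used, which proves (b). For $k=0$, take $\prod_jm_0(x_j)$.
\end{proof}

\subsection{Infinitely many variables}

The frequencies on $\T^\infty$ are the finitely supported integer sequences $\nu$. With the reference $g=1$, the order of a character is the number $|\nu|_0$ of nonzero entries of $\nu$. For a positive integer $R$, let $S_R$ be the projection onto the frequencies with $\max_j|\nu_j|\le R$. For positive nondecreasing weights, put $\|f\|_w^2=\sum_\nu w_{|\nu|_0}|\widehat f(\nu)|^2$.

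\begin{theorem}\label{thm:inf}
(a) If $\sum_k1/w_k<\infty$ and $\|f\|_w<\infty$, then $S_Rf\to f$ almost everywhere.

(b) If $\liminf_kw_k/k=0$, there is a continuous positive density $m$ on $\T^\infty$, with uniform marginals and $\|m\|_w<\infty$, such that $\limsup_R|S_Rm|=\infty$ almost everywhere.

(c) If $1<p<\infty$ and $f\in L^p(\T^\infty)$ has order at most $k$, then $\|\sup_R|S_Rf|\|_p\le C_{p,k}\|f\|_p$ and $S_Rf\to f$ almost everywhere.
\end{theorem}

So the weight $(k+1)\log^2(k+2)$ guarantees convergence, and no weight of size $o(k)$ does.

\begin{proof}
(a) Let $f$ be a trigonometric polynomial of order at most $k$, where $k\ge1$, and let $N$ be the multiplier $|\nu|_0$. Put $\theta=e^{-1/k}$ and $F=\theta^{-N}f$, so that $\|F\|\le e\|f\|$. Let $F_j$ collect the nonzero frequencies of $F$ for which $j$ is the first index maximizing $|\nu_j|$. Then
\[
f-S_Rf=\theta^N\sum_j\one[|D_j|>R]F_j ,
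\]
and the $j$th term has mean zero in $x_j$. Lemma~\ref{lem:resample} and inequality \eqref{eq:osttw} of the Appendix give $\vn{S_Rf}_4\le C\sqrt k\,\|f\|$. The splitting \eqref{eq:dyadic} turns this into $\vn{S_Rf}_4^2\le C(\sum_k1/w_k)\|f\|_w^2$ for every polynomial. The inequality extends to all $f$ with $\|f\|_w<\infty$, first for finite sets of radii and then by monotone convergence. A sequence of finite variation converges, and the limit is $f$ because $S_Rf\to f$ in $L^2$.

(b) For $t=1,2,\dots$ choose $k_t\ge16^t$ with $w_{k_t+1}\le4^{-t}k_t$. Take $P$ from Lemma~\ref{lem:tree} with $k=k_t$ and $\alpha_j=t/k_t$. On a fresh set of coordinates, written $x_0,\dots,x_k$, define
\[
\chi=e^{\ii x_0+\ii A_t(x_1+\dots+x_k)},\qquad f_t=\re(\chi P).
\]
Choose the integer $A_t$ larger than the modulus of every entry of every frequency of $P,f_1,\dots,f_{t-1}$. We have $\sum_t\|f_t\|_\infty\le11\sum_tt4^{-t}<5$ and $\|f_t\|_w^2\le121\,t^24^{-t}$. So $m=1+\frac15\sum_tf_t$ is a continuous positive density with $\|m\|_w<\infty$. Its marginals are uniform, since no frequency has order one.

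Let $R=A_t+c$, where $c\ge0$ is at most the largest entry of a frequency of $P$. Then $S_R$ fixes the earlier terms, annihilates the later ones, and sends $f_t$ to $\re(\chi P^{(c)})$. By (iii) and the uniformity of $x_0$, we have $\max_c|\re(\chi P^{(c)})|\ge t/16$ with probability at least $\frac18\cdot\frac23$. These events are independent in $t$, so almost surely infinitely many occur.

(c) Let $f$ be a polynomial of order at most $k$. Give the coordinates independent uniform colours from $\{1,\dots,k\}$, and let $\E_a$ integrate out those of colour $a$. The function $f'=\prod_a(I-\E_a)f$ satisfies $\|f'\|_p\le2^k\|f\|_p$. It retains the frequencies with exactly one nonzero entry of each colour, so its average over the colourings is $k!\,k^{-k}\Pi_kf$.

For $z\in\T^k$, let $x+z$ mean that $z_a$ is added to every coordinate of colour $a$. Then $S_Rf'(x+z)$ is the cubic partial sum of $z\mapsto f'(x+z)$. The cubic maximal operator is bounded on $L^p(\T^k)$ \citep{Fefferman71,Sjolin71}, and integrating in $x$ gives $\|\sup_R|S_Rf'|\|_p\le C_{p,k}\|f\|_p$. Averaging bounds both $\Pi_kf$ and its maximal function in $L^p$, and induction on $k$ handles $f-\Pi_kf$. Polynomials of order at most $k$ are dense among the $L^p$ functions of that order, by conditioning and Fej\'er summation. This defines $S_R$ on those functions and gives both claims.
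\end{proof}

\section{Discussion}\label{sec:disc}

For regular cyclic functions, the constant in the maximal integral theorem is determined by the order of the interactions and not by the dimension. This supports the use of a product kernel for densities with low order dependence, and shows what it costs for arbitrary dependence.

Three questions remain. First, Theorem~\ref{thm:inf} does not decide the weight $w_k=k+1$, which corresponds to finite mean dimension in the sense of \citet{Owen03}. Theorem~\ref{thm:lower} shows that this weight loses a factor $\log d$ in \eqref{eq:weights} for some references, but the reference used there oscillates and the argument does not apply to $g=1$. Second, we have no matching upper bound in the borderline case $\sup_{|\xi|>l_0}|M(\xi)|=1$. Third, Gaussian densities and Markov chains can have interactions of every order, and we do not know whether \eqref{eq:max} is dimension-free on these classes.

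\section{Appendix}

Constants $C$ depend only on $\phi$ and the variation exponents. By continuity in $R$ and monotone convergence, it suffices to prove the estimates for a finite set $\cR$, with constants independent of $\cR$.

We use the following result of \citet[Theorems 1.1 and 1.2, with $p=2$]{OSTTW12}. For $q>2$, and for $f\in L^2(\R)$ or $f\in L^2(\T)$,
\begin{equation}\label{eq:osttw}
\vn{\one[|D|\le R]f}_q\le C_q\|f\| .
\end{equation}
By subtraction from $f$ and Fubini's theorem, the same bound holds for $\one[|D_j|>lR]f$ in any dimension, uniformly in $j$ and $l$.

\subsection{Three lemmas}

\begin{lemma}\label{lem:type}
Let $2<q<r<\infty$, let $v_j$ be finitely many functions on $\cR$, and let $\epsilon_j$ be independent random signs. Then $\E\|\sum_j\epsilon_jv_j\|_{V^r}^2\le C\sum_j\|v_j\|_{V^q}^2$.
\end{lemma}

\begin{proof}
This is Kolmogorov's chaining argument. Assume $\sum_j\|v_j\|_{V^q}^2=1$ and view $v=(v_j)$ as a path in $\ell^2$. Let $\tau(R)$ be the supremum of $\sum_i|v(R_i)-v(R_{i-1})|_2^q$ over increasing sequences in $\cR\cap(0,R]$. Minkowski's inequality gives $\tau\le1$, and $|v(R')-v(R)|_2^q\le\tau(R')-\tau(R)$ for $R<R'$. By linear interpolation we can write $v=u\circ\tau$, where $u:[0,1]\to\ell^2$ satisfies $|u(0)|_2\le1$ and $|u(t)-u(t')|_2\le3|t-t'|^{1/q}$.

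Let $Y=\sum_j\epsilon_ju_j$, and let $\Delta_i$ be the largest modulus of an increment of $Y$ over a dyadic interval of length $2^{-i}$. Choose $p$ with $0<1/p<1/q-1/r$. Khintchine's inequality gives $(\E\Delta_i^p)^{1/p}\le C2^{i/p-i/q}$, so $\Delta=\sum_{i\ge0}2^{i/r}\Delta_i$ has $\E\Delta^2\le C$. Up to its endpoints, any interval is a union of non-overlapping dyadic intervals, with at most two of each length. Hence $|Y(t)-Y(t')|\le2\Delta|t-t'|^{1/r}$, and $\|Y\circ\tau\|_{V^r}\le|Y(0)|+4\Delta$.
\end{proof}

The next lemma is a version of the argument of \citet{IvHV20} for general product spaces.

\begin{lemma}\label{lem:resample}
Let $\mu=\prod_B\mu_B$ be a finite product of probability measures, let $\E_B$ integrate out $x_B$, and put $N=\sum_B(I-\E_B)$. Let $u_B(R,\cdot)\in L^2(\mu)$ satisfy $\E_Bu_B=0$ for all $R\in\cR$. Then for $0<\theta<1$ and $2<q<r<\infty$,
\[
\int\Big\|\theta^N\sum_Bu_B\Big\|_{V^r}^2\,d\mu\le\frac{C}{1-\theta}\sum_B\int\|u_B\|_{V^q}^2\,d\mu .
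\]
\end{lemma}

\begin{proof}
Let $x,x'$ have law $\mu$ and let the $\eta_B$ be Bernoulli variables of mean $\theta$, all independent. Put $z_B=x_B$ if $\eta_B=1$ and $z_B=x'_B$ otherwise. Then $z$ has law $\mu$ and is independent of $\eta$. Since $\theta^N=\prod_B(\theta I+(1-\theta)\E_B)$, we have $\theta^Nu(x)=\E[u(z)\mid x]$. The hypothesis gives $\E[(1-\eta_B)u_B(z)\mid x]=0$, and therefore
\[
(1-\theta)\,\theta^N\sum_Bu_B(x)=\E\Big[\sum_B(\eta_B-\theta)u_B(z)\,\Big|\,x\Big].
\]
Let $\eta'$ be an independent copy of $\eta$. By Jensen's inequality and symmetry, the mean square $V^r$ norm of the right side is at most $\E\|\sum_B\epsilon_B(\eta_B-\eta_B')u_B(z)\|_{V^r}^2$. Lemma~\ref{lem:type}, applied given $(\eta,\eta',z)$, bounds this by $2C\theta(1-\theta)\sum_B\int\|u_B\|_{V^q}^2\,d\mu$. Divide by $(1-\theta)^2$.
\end{proof}

The third lemma says that, on functions of low order, a count of blocks stays close to its mean under the reference. Its proof is the usual bound for creation and annihilation operators in terms of the number operator.

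\begin{lemma}\label{lem:count}
For each block let $Q_B$ be an orthogonal projection on $L^2(\R^B)$, acting in the variables $x_B$. Put $Z=\sum_BQ_B$ and $\Lambda=\sum_B\|Q_Bg_B\|^2$. If $f$ has order at most $k$ relative to $g$, then $Zf$ has order at most $k+1$, and
\begin{equation}\label{eq:count}
\|(Z-\Lambda)f\|\le\big(k+2\sqrt{(k+1)\Lambda}\big)\|f\| .
\end{equation}
If $\Lambda>0$ and $0<\rho<1$, then also
\begin{equation}\label{eq:damp}
\|\rho^{Z/2}f\|\le C_\rho\,\frac{k+1}{\Lambda}\,\|f\| .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:terms}, an operator acting on one block raises the order by at most one. Put $q_B=\|Q_Bg_B\|^2$ and $F_B=I-E_B^g$. Since $E^g_BQ_BE^g_B=q_BE^g_B$,
\[
Z-\Lambda=Y+J+J^*,\qquad Y=\sum_BF_B(Q_B-q_B)F_B,\qquad J=\sum_BF_BQ_BE^g_B .
\]
The self-adjoint operator $Y$ commutes with $N_g$ and satisfies $-N_g\le Y\le N_g$, so $\|Yf\|\le k\|f\|$. For arbitrary $u,v\in L^2$,
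\[
|\langle Ju,v\rangle|\le\sum_B\sqrt{q_B}\,\|u\|\,\|F_Bv\|\le\sqrt\Lambda\,\|u\|\,\|N_g^{1/2}v\| .
\]
Taking $(u,v)=(f,Jf)$ and $(u,v)=(J^*f,f)$ shows that $\|Jf\|$ and $\|J^*f\|$ are at most $\sqrt{(k+1)\Lambda}\,\|f\|$. This proves \eqref{eq:count}.

For \eqref{eq:damp} we may assume $\Lambda\ge k+1$. Two applications of \eqref{eq:count} give $\|(Z-\Lambda)^2f\|\le18(k+1)\Lambda\|f\|$. Now use $\rho^{z/2}\le\rho^{\Lambda/4}+4(z-\Lambda)^2/\Lambda^2$ for $z\ge0$, and $\rho^{\Lambda/4}\le C_\rho/\Lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix $\rho\in[1/2,1)$ with $|M(\xi)|\le\rho$ for $|\xi|>l_0$, and fix $q\in(2,r)$. For $t>0$ define
\[
Q_B(t)=\one\Big[\max_{j\in B}|D_j|>l_0t\Big],\qquad Z(t)=\sum_BQ_B(t),\qquad\Lambda(t)=\sum_B\|Q_B(t)g_B\|^2 .
\]
We begin with a reference which is fixed by all the operators in question.

\begin{proposition}\label{prop:band}
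Let $\cR\subset[a,a']$ with $a>0$, and put $G=\rho^{Z(a')/2}$. Let $h$ be a reference with $Q_B(a)h_B=0$ for all $B$. Then for all $f\in L^2(\R^d)$ and $\lambda\ge1$,
\[
\vn{T_Rf}_r\le C\sqrt s\,\big(\lambda^{1/2}\|Gf\|+\lambda^{-1/2}\|GN_hf\|\big).
\]
\end{proposition}

\begin{proof}
For almost every $\xi$, the numbers $|\xi_j|/l$ are positive and distinct. For such $\xi$, the function $t\mapsto\prod_jM(\xi_j/t)$ is a right continuous step function on $[a,a']$. Its jump at $t=|\xi_j|/l$ is $b_l\sigma_{jl}(\xi)$, where
\[
\sigma_{jl}(\xi)=\one[|\xi_j|\le la']\prod_{i\ne j}M(l\xi_i/|\xi_j|).
\]
Adding the jumps in $(R,a']$ gives
\begin{equation}\label{eq:jumps}
T_{a'}f-T_Rf=\sum_Bu_B,\qquad u_B=\sum_{j\in B}\sum_{l\ge l_0}b_l\,\one[|D_j|>lR]\,\sigma_{jl}(D)f .
\end{equation}

Fix $l\ge l_0$ and suppose $|\xi_j|\le la'$. Every factor in $\sigma_{jl}$ has modulus at most $1$. The $i$th factor has modulus at most $\rho$ if $|\xi_i|>|\xi_j|$, and also if $|\xi_i|>l_0a'$. Let $z(\xi)$ be the symbol of $Z(a')$, and let $p_j$ be the number of coordinates of $\xi$ larger than $\xi_j$ in modulus. Then $|\sigma_{jl}|\le\min(\rho^{p_j},\rho^{z-1})$. The $p_j$ are distinct, so $\sum_j|\sigma_{jl}|^2\le\rho^{z-1}/(1-\rho)$. By \eqref{eq:osttw}, the Cauchy--Schwarz inequality and Plancherel's theorem,
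\begin{equation}\label{eq:squares}
\sum_B\vn{u_B}_q^2\le Cs\sum_l|b_l|\sum_j\|\sigma_{jl}(D)f\|^2\le Cs\|Gf\|^2 .
\end{equation}

The spectrum of $u_B$ lies where $\max_{j\in B}|\xi_j|>l_0a$, so $E_B^hu_B=0$. Each $h_B$ has bounded spectrum, hence is real analytic and nonzero almost everywhere. Division by $h$ is thus an isometry from $L^2(dx)$ onto $L^2(|h|^2dx)$. It turns $E_B^h$ into $\E_B$ and preserves the integrated variation norms. Lemma~\ref{lem:resample}, \eqref{eq:jumps} and \eqref{eq:squares} now give
\begin{equation}\label{eq:noise}
\vn{\theta^{N_h}(T_{a'}-T_R)f}_r\le C\sqrt{s/(1-\theta)}\;\|Gf\| .
\end{equation}

For $R\ge a$, the function $h_B$ is an eigenvector of the self-adjoint operators $\prod_{j\in B}M(D_j/R)$ and $Q_B(a')$. Hence $N_h$ commutes with $T_R$ and with $G$. Suppose first that $f=\one[N_h\le\lambda]f$. Take $\theta=e^{-1/\lambda}$ and apply \eqref{eq:noise} to $\theta^{-N_h}f$. We have $1-\theta\ge1/(2\lambda)$, $\|G\theta^{-N_h}f\|\le e\|Gf\|$ and $\|T_{a'}f\|\le\|Gf\|$, so
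\[
\vn{T_Rf}_r\le C\sqrt{s\lambda}\,\|Gf\| .
\]
For general $f$, apply this to $f_0=\one[N_h\le\lambda]f$, and with $2^i\lambda$ in place of $\lambda$ to $f_i=\one[2^{i-1}\lambda<N_h\le2^i\lambda]f$ for $i\ge1$. Since $\|Gf_0\|\le\|Gf\|$ and $\|Gf_i\|\le(2^{i-1}\lambda)^{-1}\|GN_hf\|$, summing over $i$ completes the proof.
\end{proof}

Now let $f$ have order at most $k$ relative to an arbitrary reference $g$, and put $\kappa=k+1$. The function $\Lambda$ is nonincreasing, so the sets
\[
\cR_0=\{R\in\cR:\Lambda(R)\le\kappa\},\qquad\cR_i=\{R\in\cR:2^{i-1}\kappa<\Lambda(R)\le2^i\kappa\},\quad i\ge1,
\]
split $\cR$ into runs of consecutive points. The $V^r$ norm on $\cR$ is at most three times the sum of the $V^r$ norms on these runs.

Fix a nonempty $\cR_i$, with smallest element $a$ and largest element $a'$, and put $\lambda=2^i\kappa$. Define
\begin{equation}\label{eq:h}
h_B=\frac{(I-Q_B(a))g_B}{\|(I-Q_B(a))g_B\|}.
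\end{equation}
If the numerator vanishes, let $h_B$ be any unit vector with $Q_B(a)h_B=0$. In both cases $(I-E_B^h)g_B=Q_B(a)g_B$. Apply Lemma~\ref{lem:count} to the projections $I-E^h_B$, whose mean count is $\Lambda(a)\le\lambda$. It shows that $N_hf$ has order at most $k+1$ relative to $g$, and that
\[
\|N_hf\|\le(\lambda+k+2\sqrt{\kappa\lambda})\|f\|\le4\lambda\|f\| .
\]
Next apply \eqref{eq:damp} with the projections $Q_B(a')$ to both $f$ and $N_hf$. For $i\ge1$ we have $\Lambda(a')>2^{i-1}\kappa$, so
\[
\|Gf\|\le C2^{-i}\|f\|,\qquad\|GN_hf\|\le C2^{-i}\lambda\|f\| .
\]
These bounds also hold for $i=0$, as $G$ is a contraction. By Proposition~\ref{prop:band}, the run $\cR_i$ contributes at most $C2^{-i/2}\sqrt{s\kappa}\,\|f\|$. Summing over $i$ proves \eqref{eq:order}.

For \eqref{eq:weights}, write an arbitrary $f$ as $\sum_{i\ge0}f_i$, where $f_i$ is the sum of the $\Pi_kf$ with $2^i\le k+1<2^{i+1}$. By \eqref{eq:order}, $\vn{T_Rf}_r\le C\sqrt s\sum_i2^{i/2}\|f_i\|$. Since the weights are nondecreasing,
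\begin{equation}\label{eq:dyadic}
\Big(\sum_i2^{i/2}\|f_i\|\Big)^2\le\Big(\sum_i\frac{2^i}{w_{2^i-1}}\Big)\sum_kw_k\|\Pi_kf\|^2\le2\Big(\sum_k\frac1{w_k}\Big)\sum_kw_k\|\Pi_kf\|^2 ,
\end{equation}
where $i$ runs over $2^i\le d+1$. This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:mc}}

Let $\cR\subset[R_0,R_1]$ be finite. We treat the stochastic error and the bias separately.

For $R\le R_1$ we have $K_R=S_RK_{R_1}$. The function $K_{R_1}$ is a product with $\|K_{R_1}\|^2=(R_1/\pi)^d$, so Theorem~\ref{thm:upper} gives $\vn{K_R}_3^2\le C(R_1/\pi)^d$. For each $y$, symmetrization and Lemma~\ref{lem:type} with $q=3$ and $r=4$ give
\[
\E\max_{R\in\cR}|\widehat m_R(y)-S_Rm(y)|^2\le\frac Cn\,\E\|K_R(y-X_1)\|_{V^3}^2 .
\]
Integrating in $y$ yields the second term of the bound.

For the bias, put $f=m-S_{R_0}m$, so that $m-S_Rm=f-S_Rf$ for $R\ge R_0$. Let $\kappa=k+1$. It remains to show
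\begin{equation}\label{eq:bias}
\Big\|\max_{R\in\cR}|m-S_Rm|\Big\|\le C\sqrt{s\kappa}\,\|f\| .
\end{equation}
Suppose first that $\Lambda(R_0)\ge36\kappa$. As $S_{R_0}=\one[Z(R_0)=0]$, inequality \eqref{eq:count} gives $\|S_{R_0}m\|\le\|m\|/2$. Thus $\|m\|\le2\|f\|$, and \eqref{eq:bias} follows from \eqref{eq:order}.

Suppose now that $\Lambda(R_0)<36\kappa$, and define $h$ by \eqref{eq:h} with $a=R_0$. Number the blocks $B_1,B_2,\dots$ and put
\[
W_p=Q_{B_p}(R_0)\prod_{i<p}\big(I-Q_{B_i}(R_0)\big).
\]
These are mutually orthogonal projections with sum $I-S_{R_0}$, and they commute with $N_h$. By \eqref{eq:terms}, $W_pm$ has order at most $k+1$ relative to the reference with factors $h_{B_i}$ for $i<p$ and $g_{B_i}$ for $i\ge p$. Under that reference, the mean count of the projections $I-E_B^h$ is at most $\Lambda(R_0)$. Hence \eqref{eq:count} gives $\|N_hW_pm\|\le C\kappa\|W_pm\|$. Adding the squares over $p$, we obtain $\|N_hf\|\le C\kappa\|f\|$. Proposition~\ref{prop:band} with $\lambda=\kappa$ then gives $\vn{S_Rf}_3\le C\sqrt{s\kappa}\,\|f\|$, which proves \eqref{eq:bias}. \qed

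\end{document}
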